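# RELAXATIONS OF SECOND ORDER DOMINANCE CONSTRAINTS THAT SURVIVE MULTI-PERIOD INVESTMENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Relaxed second order stochastic dominance (SSD) constraints are imposed on one-period returns, whereas portfolios are judged by cumulated returns. This paper asks which relaxations carry over from the former to the latter. Returns are bounded, benchmark returns are independent across periods, and the relaxations are transitive, closed and invariant under changes of location and scale. No expected utility representation is assumed. First, every law invariant coherent risk constraint against a riskless benchmark extends to a relaxation preserved by independent sums. The extension is unique if and only if the risk measure is a worst case of mixtures of the mean and a Conditional Value at Risk (CVaR) over a compact convex parameter set. In particular, there is exactly one such CVaR relaxation at each level, and it adds one variable to the SSD linear program. Second, a nontrivial relaxation preserved by adaptive rebalancing either implies infinite degree dominance, and so retains the worst-case constraint, or belongs to a known one-parameter family of almost dominance rules. An example shows that the CVaR relaxation of Xue, Shi and Sun has neither preservation property.

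2020 Mathematics Subject Classification. 91G10; 90C15; 60E15.

Key words and phrases. Portfolio selection, second order dominance, CVaR, almost stochastic dominance, rebalancing.

## 1. Introduction

A second order stochastic dominance (SSD) constraint requires that no risk-averse investor prefer a given benchmark to the chosen portfolio. Optimization under such constraints was introduced by Dentcheva and Ruszczyński [2, 3]. The requirement is demanding. For instance, the worst outcome of the portfolio may never fall below that of the benchmark, however unlikely it is.

Many relaxations have therefore been proposed. Almost stochastic dominance originates with Leshno and Levy [8] and was developed by Lizyayev and Ruszczyński [10] and Tsetlin et al. [18]. Optimal transport is used by Dentcheva and Yi [4], by Müller and Wiesel [13] and, together with Conditional Value at Risk (CVaR), by Light [9]. Xue, Shi and Sun [20] replace the largest violation of the SSD inequalities by a CVaR of the violations. Their aim is to raise the return while keeping risk under control, and they assess the model by rebalancing daily and compounding the returns.

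That assessment raises a basic question. When benchmark returns are independent over time, SSD in each period implies SSD of terminal wealth. A relaxed constraint need not be inherited in this way. In Example 1, a portfolio accepted by the model of [20] is dominated by the benchmark in *first* order one day later.

In this paper, the relaxations that are inherited are investigated. Returns are bounded, and a relaxation is a closed, location and scale invariant relation containing SSD. The main results are the following.

- Every law invariant coherent risk constraint against a riskless benchmark extends to a transitive relaxation preserved by independent sums. Among relaxations defined by a fixed family of mixed CVaR inequalities, these extensions are the only ones so preserved (Theorem 3.1).
- The extension is unique among *all* transitive relaxations preserved by independent sums if and only if the risk measure is a worst case of mean-CVaR mixtures over a compact convex parameter set (Theorem 3.3). For CVaR at level $\beta$, the unique extension is
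$$\exists t\ge0:\quad \mathbb E(\eta+t-X)_+\le \mathbb E(\eta-Y)_++(1-\beta)t\quad\forall\eta\in\mathbb R. \tag{1}$$
- A transitive relaxation that is preserved by rebalancing and does not accept every pair is of one of two kinds (Theorem 4.1). Either it implies infinite degree dominance, or it is exactly the rule that bounds the largest SSD violation by a fixed multiple of the expected excess return, with comparison of means as the limiting case.

The last rule is known as a case of generalized almost SSD [18], and no priority is claimed for measuring violations by a risk measure, cf. [9, 20]. The contribution lies in the necessity and uniqueness statements. The closest characterizations known to us differ as follows.

1) Mao, Wang and Zhao [11] characterize fractional degree dominance by invariance laws, within rules generated by sets of utility functions. No such representation is assumed here.

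2) Weber [19], Bellini and Bignozzi [1], and Mu et al. [12] characterize real-valued functionals by their behaviour under mixtures or independent sums. Here the object is an incomplete relation with a random benchmark, and Theorem 3.3 decides when a coherent functional determines it.

Section 2 sets up the problem and gives the example. Independent sums are treated in Section 3, and rebalancing and the resulting portfolio model in Section 4. Section 5 concludes.

## 2. Relaxations of SSD constraints over several periods

All returns are bounded random variables on an atomless standard probability space, and $U$ is uniform on $(0,1)$. Relations depend only on laws and are applied to laws and random variables alike. Write $\min X$ and $\max X$ for the essential bounds of $X$, $q_X$ for its quantile function extended to $[0,1]$, and $L_X(p)=\int_0^pq_X$. Let
$$h_{X,Y}(\eta)=\mathbb E(\eta-X)_+-\mathbb E(\eta-Y)_+,\qquad d(X,Y)=\sup_\eta h_{X,Y}(\eta)\ge0 .$$
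SSD, denoted by $X\succeq_2Y$, means $d(X,Y)=0$. Since $\eta\mapsto\mathbb E(\eta-X)_+$ and $L_X$ are convex conjugates [15],
$$d(X,Y)=\max_{0\le p\le1}\,[L_Y(p)-L_X(p)]. \tag{2}$$
The function $d$ satisfies the triangle inequality and is at most $\int_0^1|q_X-q_Y|$. It does not increase when the same independent variable is added to both arguments.

Given asset returns $\xi$, a benchmark return $Y$ and the simplex $X_0$ of portfolios, a relaxed portfolio problem has the form
$$\max_{x\in X_0}\ \mathbb E[x^T\xi]\quad\text{s.t.}\quad x^T\xi\succeq Y .$$
The relation $\succeq$ is called a *relaxation* if it satisfies the following.

**Assumption 1.**

(a) $X\succeq_2Y$ implies $X\succeq Y$.

(b) $X\succeq Y$ implies $\lambda X+c\succeq\lambda Y+c$ for all $\lambda>0$ and $c\in\mathbb R$.

(c) If $X_k\succeq Y_k$, and $X_k,Y_k$ are uniformly bounded and converge in law to $X,Y$, then $X\succeq Y$.

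A relaxation is *trivial* if it accepts every pair. With $\mathrm{CVaR}_\beta(V)=\min_t\{t+\mathbb E(V-t)_+/(1-\beta)\}$ as in [16], the relaxation of [20] is
$$\mathrm{CVaR}_\beta\big(h_{X,Y}(Y)\big)\le0. \tag{3}$$

Two multi-period properties are considered. A relaxation is *additive* if it is transitive and $X\succeq Y$ implies $X+Z\succeq Y+Z$ for every independent $Z$. Accepted pairs from independent periods can then be summed.

A relaxation is *stable under rebalancing* if, for every finite probability vector $(p_i)$,
$$\sum_ip_i\mu_i\succeq\nu\ \text{ and }\ \mu_i'\succeq\nu'\ \ \forall i\quad\Longrightarrow\quad\sum_ip_i\,\mu_i*\mu_i'\succeq\nu*\nu'. \tag{4}$$
Here $i$ is what the investor observes after the first period, and $\mu_i,\mu_i'$ are the conditional laws of the two portfolio returns. The benchmark returns are independent, with laws $\nu$ and $\nu'$.

The *compounded form* of (4) uses products of positive gross returns instead of sums. It implies (4). Indeed, shift all returns by a large $c$, note that
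$$(c+X_1)(c+X_2)/c-c=X_1+X_2+X_1X_2/c,$$
and use Assumption 1(b) and (c). Independence of the benchmark returns is needed even for SSD, as is seen by taking $X_1$ to be an independent copy of a nonconstant $Y_1$ and $X_2=Y_2=-Y_1$.

**Example 1.** Take 64 equally likely scenarios and $\beta=0.9$, as in the experiments of [20], and let $w=1.01$. The gross return $Y$ takes each of the values $1,w^2,w^8$ once and equals $w^4$ otherwise. The gross return $X$ takes each of $w^{-1},w^6$ once and equals $w^4$ otherwise. At $1,w^2,w^4,w^8$, the values of $64h_{X,Y}$ are, to four decimals,
$$0.0099,\quad0.0099,\quad-0.0106,\quad0.0107 .$$
The CVaR averages the largest $6.4$ scenario values, so (3) holds strictly.

On the next day, let portfolio and benchmark earn the same independent return $Z$. It equals $w^j$ with probability $1/20$ for $j=0,\dots,3$ and with probability $2/20$ for $j=4,\dots,11$. The generating function of the sequence $1280\,[P(XZ\le w^{j-1})-P(YZ\le w^{j-1})]$ is
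$$(1-z^3-z^4+z^7+z^8)\Big(\sum_{j=0}^3z^j+2\sum_{j=4}^{11}z^j\Big)=1+z+z^2+z^{11}+2z^{15}+4z^{16}+4z^{17}+4z^{18}+2z^{19}.$$
No coefficient is negative, so $YZ$ strictly dominates $XZ$ in first order. Using the exponents as returns gives the same conclusion for sums.

If the value $w^6$ of $X$ is raised to $w^8$, then (3) still holds and $\mathbb EX>\mathbb EY$. The two-day returns still violate (3), because $h_{XZ,YZ}>0$ on $[1,w^6]$ and $P(YZ\le w^6)>0.1$.

## 3. Relaxations preserved by independent sums

The *cash value* of a transitive relaxation is $\rho(X)=\sup\{c:X\succeq c\}$. Thus $X\succeq c$ if and only if $\rho(X)\ge c$, and $X\succeq Y$ implies $\rho(X)\ge\rho(Y)$.

Call a real functional $\rho$ *coherent* if it is law invariant, monotone, positively homogeneous and superadditive, and $\rho(X+c)=\rho(X)+c$. Equivalently, $-\rho$ is a law invariant coherent risk measure. A nontrivial transitive relaxation with convex feasible sets $\{X:X\succeq Y\}$ has a coherent cash value.

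A *spectrum* is a nonincreasing probability density $\varphi$ on $(0,1)$. Let $\sigma_\varphi$ be the measure on $(0,1]$ with $\sigma_\varphi((u,1])=\varphi(u)$ a.e., and put
$$\rho_\varphi(X)=\int_0^1\varphi\,q_X=\int L_X\,d\sigma_\varphi=\min\{\mathbb E[DX]:D\le_{cx}\varphi(U)\}, \tag{5}$$
where $\le_{cx}$ is the convex order. The last equality is the Hardy-Littlewood inequality. For bounded $\varphi$, (2) gives
$$\rho_\varphi(X)\ge\rho_\varphi(Y)-\varphi(0+)\,d(X,Y). \tag{6}$$
By [7, 6], every coherent $\rho$ satisfies
$$\rho=\inf_{\varphi\in\Phi_\rho}\rho_\varphi,\qquad\Phi_\rho:=\{\varphi:\rho_\varphi\ge\rho\}. \tag{7}$$
Bounded spectra suffice in (7), since averaging $\varphi$ over $(0,\varepsilon)$ keeps it in $\Phi_\rho$.

### 3.1. Existence

A *spectral relaxation* requires $\rho_\varphi(X)\ge\rho_\varphi(Y)$ for all $\varphi$ in a fixed nonempty set $\Phi$ of spectra. It satisfies Assumption 1, is transitive and has convex feasible sets. Let $\succeq_\rho$ denote the one with $\Phi=\Phi_\rho$.

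**Theorem 3.1.** *For every coherent $\rho$, the relaxation $\succeq_\rho$ is additive and has cash value $\rho$. Conversely, every additive spectral relaxation equals $\succeq_\rho$, where $\rho$ is its cash value.*

*Proof.* Realize $X=q_X(U)$ and $Y=q_Y(U)$. The cash value of $\succeq_\rho$ is $\rho$ by (7).

Let $X\succeq_\rho Y$, let $Z$ be independent of $U$, and let $\varphi\in\Phi_\rho$. The minimum in (5) for $X+Z$ is attained at some $D=f(X+Z)$ with $f$ nonincreasing. Then $\psi(u)=\mathbb Ef(q_X(u)+Z)$ is a spectrum, and $\psi(U)=\mathbb E[D\mid U]\le_{cx}\varphi(U)$. Hence $\psi\in\Phi_\rho$, and
$$\rho_\varphi(X+Z)=\rho_\psi(X)+\mathbb E[DZ]\ge\rho_\psi(Y)+\mathbb E[DZ]=\mathbb E[D(Y+Z)]\ge\rho_\varphi(Y+Z).$$

Conversely, let $\Phi$ define an additive relaxation $\succeq$, and let $\rho=\inf_\Phi\rho_\varphi$. As $\Phi\subset\Phi_\rho$, it remains to show that $X\succeq Y$ implies $X\succeq_\rho Y$. On a fine grid, replace $q_X$ by its cell averages and $q_Y$ by its cell infima. This preserves $X\succeq Y$, and $\succeq_\rho$ is closed. We may therefore assume that both quantile functions are step functions.

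We use ironing [14]. Let $\check\Delta$ be the greatest convex minorant of $\Delta=L_X-L_Y$. Its linear pieces divide $(0,1)$ into consecutive intervals $A_1,\dots,A_k$, and on each of them $\check\Delta'$ is the average of $q_X-q_Y$. The variable $W=\check\Delta'(U)$ has $L_W=\check\Delta$.

Put $s(u)=j$ on $A_j$. Quantile functions of comonotone variables add, so $s(U)+\varepsilon X\succeq s(U)+\varepsilon Y$ for $\varepsilon>0$. Let $V=s(U)+Z$, with $Z$ independent and uniform on $(0,1)$. By additivity,
$$\rho_\varphi(V+\varepsilon X)\ge\rho_\varphi(V+\varepsilon Y)\qquad\forall\varphi\in\Phi .$$
For $T\in\{X,Y\}$, the variable $V+\varepsilon T$ has a continuous law. Let $U_\varepsilon$ be its distribution function evaluated at itself. By (5),
$$\varepsilon\,\mathbb E[\varphi(U_\varepsilon)T]\le\rho_\varphi(V+\varepsilon T)-\rho_\varphi(V)\le\varepsilon\,\mathbb E[\varphi(U_0)T].$$
As $\varepsilon\to0$, $\varphi(U_\varepsilon)\to\varphi(U_0)$ a.s., and in $L^1$ by Scheffé's lemma. Thus $\mathbb E[\varphi(U_0)(X-Y)]\ge0$.

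Since $\mathbb E[X-Y\mid V]=W=\check\Delta'(U_0)$, this says that $\rho_\varphi(W)\ge0$. Hence $\rho(W)\ge0$. For every $\psi\in\Phi_\rho$ we conclude that
$$\rho_\psi(X)-\rho_\psi(Y)=\int\Delta\,d\sigma_\psi\ge\int\check\Delta\,d\sigma_\psi=\rho_\psi(W)\ge0.\qquad\square$$

### 3.2. Uniqueness

From now on, neither a spectral form nor convexity of the relaxation is assumed. For $0\le a\le1\le b<\infty$, let
$$\rho_{a,b}(X)=\min\{\mathbb E[DX]:a\le D\le b,\ \mathbb ED=1\}=\max_t\{t-b\,\mathbb E(t-X)_++a\,\mathbb E(X-t)_+\}. \tag{8}$$
This is continuous in $(a,b)$ and equals $\mathbb EX$ if $a=1$ or $b=1$. Otherwise, with $p=(1-a)/(b-a)$, it equals $a\,\mathbb EX-(1-a)\mathrm{CVaR}_{1-p}(-X)$, and the maximum is attained at a $p$-quantile of $X$ [16].

For $l,g\ge0$ and large $M$, let $J_M(l,g)$ equal $-M$ with probability $l/M$, $M$ with probability $g/M$, and $0$ otherwise. For any independent bounded $W$, as $M\to\infty$,
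$$\mathbb E(\eta-W-J_M)_+\to\mathbb E(\eta-W)_++l,\qquad\mathbb E(W+J_M-\eta)_+\to\mathbb E(W-\eta)_++g, \tag{9}$$
locally uniformly in $\eta$. These variables are not uniformly bounded, so the next lemma is needed to pass to the limit.

**Lemma 3.2.** *Let $\succeq$ be a transitive relaxation. Suppose that $V_M\succeq Y$ and $\mathbb EV_M\le\mathbb EX$ for all large $M$, and that $\liminf_M\mathbb E(\eta-V_M)_+\ge\mathbb E(\eta-X)_+$ for every $\eta$. Then $X\succeq Y$.*

*Proof.* Fix $\varepsilon>0$ and let $F(\eta)=\mathbb E(\eta-X)_+$. On $[\min X+\varepsilon,\max X+\varepsilon]$, convexity gives $F(\eta)-F(\eta-\varepsilon)\ge F(\min X+\varepsilon)>0$. All the functions involved are 1-Lipschitz, so $F(\eta-\varepsilon)\le\mathbb E(\eta-V_M)_+$ on this interval for large $M$.

To the left of the interval, $F(\eta-\varepsilon)=0$. To the right, $F(\eta-\varepsilon)=\eta-\varepsilon-\mathbb EX\le\mathbb E(\eta-V_M)_+$. Hence $X+\varepsilon\succeq_2V_M\succeq Y$. Let $\varepsilon\to0$. $\square$

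**Theorem 3.3.** *Let $\rho$ be coherent. There is exactly one additive relaxation with cash value $\rho$ if and only if*
$$\rho=\min_{(a,b)\in S}\rho_{a,b} \tag{10}$$
*for a nonempty compact convex set $S\subset[0,1]\times[1,\infty)$. In that case, $X\succeq Y$ holds if and only if there is $t\in\mathbb R$ with*
$$(b-a)\,d(X,Y+t)\le a(\mathbb EX-\mathbb EY)+(1-a)t\qquad\forall(a,b)\in S. \tag{11}$$

*Proof.* In Steps 1 and 2, $\rho$ is given by (10) and $\succeq$ is any additive relaxation with this cash value. One exists by Theorem 3.1. For a pair $X,Y$, put
$$m=\mathbb EX-\mathbb EY,\qquad l(t)=d(X,Y+t),\qquad g(t)=m-t+l(t).$$
By (2), $l$ is the convex conjugate of $\Delta=L_X-L_Y$, and $g\ge0$. Define
$$\Lambda(t;a,b)=t-b\,l(t)+a\,g(t)=am+(1-a)t-(b-a)\,l(t).$$
This function is concave in $t$ and affine in $(a,b)$. Condition (11) reads $\min_S\Lambda(t;\cdot)\ge0$.

*Step 1: (11) implies $X\succeq Y$.* Let $G_M=t+J_M(l(t),g(t))$ be independent of $Y$. By (8), $\rho(G_M)\ge\min_S\Lambda(t;\cdot)\ge0$. Thus $G_M\succeq0$, and so $Y+G_M\succeq Y$. Moreover $\mathbb E(Y+G_M)=\mathbb EX$, and by (9),
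$$\mathbb E(\eta-Y-G_M)_+\to\mathbb E(\eta-Y-t)_++l(t)\ge\mathbb E(\eta-X)_+ .$$
Lemma 3.2 applies.

*Step 2: $X\succeq Y$ implies (11).* Averages of $k$ independent copies of $X$ and of $Y$ are ordered by $\succeq$, and hence by $\rho$. As $\rho$ is Lipschitz in $L^1$, the law of large numbers gives $m\ge0$.

Suppose that (11) fails for every $t$, and let $T=\sup|q_X-q_Y|$. We have $l(t)=0$ for $t\le-T$ and $g(t)=0$ for $t\ge T$. Hence $\sup_t\Lambda(t;a,b)$ is attained in $[-T,T]$, and it equals $m$ if $a=1$ or $b=1$.

By compactness, $\max_{|t|\le T}\min_S\Lambda<0$. For small $\varepsilon>0$, take a saddle point $(t^*;a^*,b^*)$ of $\Lambda-\varepsilon(b-a)$ on $[-T,T]\times S$. It has two properties:

- $\sup_t\Lambda(t;a^*,b^*)<0$, and consequently $a^*<1<b^*$;
- $(a^*,b^*)$ minimizes $ag^*-bl^*$ over $S$, where $l^*=l(t^*)+\varepsilon>0$ and $g^*=g(t^*)+\varepsilon>0$.

Let $p=(1-a^*)/(b^*-a^*)$. By biconjugation, the first property says that $a^*m+(b^*-a^*)\check\Delta(p)<0$, where $\check\Delta$ is the greatest convex minorant of $\Delta$. Choose a $[0,1]$-valued $Q$, independent of $U$, with $\mathbb EQ=p$ and $\mathbb E\Delta(Q)=\check\Delta(p)$. Realize $X=q_X(U)$ and $Y=q_Y(U)$, and set
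$$D=a^*+(b^*-a^*)1_{\{U<Q\}},\qquad Z_0=-q_Y(Q).$$
Then $\mathbb ED=1$ and $\mathbb E[D(X-Y)]<0$. The variable $Y+Z_0$ is nonpositive on $\{U<Q\}$ and nonnegative elsewhere. Therefore
$$\mathbb E[D(Y+Z_0)]=a^*\mathbb E(Y+Z_0)_+-b^*\mathbb E(Y+Z_0)_- .$$

Take $\lambda>0$ so large that $l'=\lambda l^*-\mathbb E(Y+Z_0)_-$ and $g'=\lambda g^*-\mathbb E(Y+Z_0)_+$ are nonnegative. Let $Z_M=Z_0+J_M(l',g')$, with $J_M$ independent of $(U,Q)$. The bounds on the densities in (8) and the second property give
$$\rho(Y+Z_M)\ge\lambda\min_S(ag^*-bl^*)=\mathbb E[D(Y+Z_0)]+a^*g'-b^*l'.$$
The $p$-quantiles of $X+Z_M$ stay bounded, so (8) and (9) give
$$\limsup_M\rho(X+Z_M)\le\rho_{a^*,b^*}(X+Z_0)+a^*g'-b^*l'\le\mathbb E[D(X+Z_0)]+a^*g'-b^*l'.$$
Thus $\rho(X+Z_M)<\rho(Y+Z_M)$ for large $M$. Since $Z_M$ is independent of $U$, this contradicts additivity.

*Step 3: a second extension.* Let $\rho$ now be any coherent functional. Define $X\succeq_0Y$ by
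$$\inf\{d(X,Y+G):\ \rho(G)\ge0,\ G\text{ bounded and independent of }Y\}=0 .$$
The properties of $d$ listed after (2), and the homogeneity and superadditivity of $\rho$, show that $\succeq_0$ is an additive relaxation. If $\rho(X)\ge0$, then $X\succeq_00$ by the choice $G=X$. If $X\succeq_00$, then (6) gives $\rho_\varphi(X)\ge0$ for all bounded $\varphi\in\Phi_\rho$, so $\rho(X)\ge0$. Hence $\succeq_0$ has cash value $\rho$.

For the rest of the proof assume uniqueness, so that $\succeq_0$ and $\succeq_\rho$ coincide.

*Step 4: if $\varphi\in\Phi_\rho$ is bounded, $a=\varphi(1-)$ and $b=\varphi(0+)$, then $\rho_{a,b}\ge\rho$.* We may suppose that $\varphi$ is not constant. Let $\rho(W)=0$, and put $Y=MU$ and $X=MU+q_W(U)$. Then $X\succeq_\rho Y$. So there is an independent $G$, depending on $M$, with $\rho(G)\ge0$ and $d(X,Y+G)\le1/M$. In particular,
$$0\le\rho_\varphi(G)\le\mathbb EG\le\mathbb EW+1/M .$$
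The concave function $p\,\mathbb EG-L_G(p)$ vanishes at $0$ and $1$ and has maximum $\frac12\mathbb E|G-\mathbb EG|$. Integrating it against $\sigma_\varphi$ yields
$$\mathbb EG-\rho_\varphi(G)\ge\tfrac12\mathbb E|G-\mathbb EG|\int\min(p,1-p)\,d\sigma_\varphi(p).$$
The integral is positive. Hence $\mathbb E|G|\le C$, with $C$ independent of $M\ge1$.

Let $K=M^{1/3}$ and write $G=G_0+G_1-G_2$, where $G_1=(G-K)_+$ and $G_2=(-K-G)_+$. Since $P(|G|>K)\le C/K$,
$$0\le\rho_\varphi(G)\le\mathbb EG_0+\varphi(1-C/K)\,\mathbb EG_1-\varphi(C/K)\,\mathbb EG_2=\mathbb EG_0+a\,\mathbb EG_1-b\,\mathbb EG_2+o(1).$$
The quantile function of $Y+G_0$ equals $Mu+\mathbb EG_0$ for $2K/M<u<1-2K/M$, and differs from this by at most $2K$ elsewhere. Consequently
$$\begin{aligned}\rho_{a,b}(Y+G)&\ge\rho_{a,b}(Y+G_0)+a\,\mathbb EG_1-b\,\mathbb EG_2\\&\ge\rho_{a,b}(Y)+\mathbb EG_0+a\,\mathbb EG_1-b\,\mathbb EG_2-8bK^2/M\ \ge\ \rho_{a,b}(Y)-o(1).\end{aligned}$$
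By (6), $\rho_{a,b}(X)\ge\rho_{a,b}(Y+G)-b/M$. Thus $\rho_{a,b}(W)=\rho_{a,b}(X)-\rho_{a,b}(Y)\ge-o(1)$, which proves the claim.

*Step 5: the set $S$.* The set $S_0=\{(\varphi(1-),\varphi(0+)):\varphi\in\Phi_\rho\text{ bounded}\}$ is convex. Step 4 gives $\rho\le\rho_{\varphi(1-),\varphi(0+)}\le\rho_\varphi$, so $\rho=\inf_{S_0}\rho_{a,b}$. If $S_0$ is bounded, its closure satisfies (10).

Suppose that $S_0$ is unbounded, and let $a_0<1$ be the infimum of its first coordinates. By convexity it contains points with $a\to a_0$ and $b\to\infty$. Hence $\rho(X)=a_0\mathbb EX+(1-a_0)\min X$. Let $X\succeq_3Y$ mean $\mathbb E(\eta-X)_+^2\le\mathbb E(\eta-Y)_+^2$ for all $\eta$. For $k=2$ and $k=3$, the relation
$$X+\tfrac{a_0}{1-a_0}(\mathbb EX-\mathbb EY)\succeq_kY$$
is an additive relaxation with cash value $\rho$. The two relations differ on the laws $\frac34\delta_1+\frac14\delta_3$ and $\frac14\delta_0+\frac34\delta_2$. This contradicts uniqueness. $\square$

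For $S=\{(0,1/(1-\beta))\}$, condition (11) is (1). Thus (1) is the only additive relaxation that reduces to $\mathrm{CVaR}_\beta(c-X)\le0$ for a riskless benchmark $c$.

## 4. Relaxations preserved by rebalancing

For $0<\kappa<\infty$, define
$$X\succeq^\kappa Y\iff d(X,Y)\le\kappa(\mathbb EX-\mathbb EY), \tag{12}$$
and let $X\succeq^\infty Y$ mean $\mathbb EX\ge\mathbb EY$. *Infinite degree dominance*, cf. [17], means $\mathbb Ee^{-sX}\le\mathbb Ee^{-sY}$ for all $s>0$. It implies $\mathbb EX\ge\mathbb EY$ and $\min X\ge\min Y$.

### 4.1. The dichotomy

**Theorem 4.1.** *Let $\succeq$ be a nontrivial transitive relaxation that is stable under rebalancing, in the form (4) or in the compounded form. Then exactly one of the following holds.*

*(i) $\succeq$ equals $\succeq^\kappa$ for some $\kappa\in(0,\infty]$.*

*(ii) $\succeq$ implies infinite degree dominance.*

*Conversely, every $\succeq^\kappa$, and infinite degree dominance itself, is a transitive relaxation that is stable in both forms.*

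Step 1 below parallels the characterization of expectiles in [19, 1]. Step 3 uses an independent summand as a catalyst, an idea found in [12]. Step 4 adapts the cancellation argument of [5].

*Proof.* The relations in the converse are defined by $\mathbb Eu(X)\ge\mathbb Eu(Y)$, where $u$ ranges over the functions $\kappa x-(\eta-x)_+$, over the single function $x$, or over the functions $-e^{-sx}$. Up to positive factors and additive constants, each family is invariant under $x\mapsto\lambda x+c$. Stability follows by conditioning, replacing first the second-period return and then the first-period return by that of the benchmark.

Each $\succeq^\kappa$ accepts some possible loss against the benchmark $0$, so (i) and (ii) exclude each other. For the main assertion we may assume (4). In particular, $\succeq$ is additive.

*Step 1: if some accepted pair has $\min X<\min Y$, then (i) holds.* By transitivity, $X-\min Y\succeq0$. Therefore
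$$\gamma=\inf\{\mathbb EG_+/\mathbb EG_-:\ G\succeq0,\ \mathbb EG_->0\}$$
is finite. If $\gamma<1$, some $G\succeq0$ has a negative mean, and $\mathbb EG\succeq_2G\succeq0$. Every constant then dominates every other constant, so $\succeq$ is trivial. Hence $\gamma\ge1$.

Let $G\succeq0$ with $\mathbb EG_->0$, and let $\lambda>0$. Let $V_M$ be distributed as $MG$ with probability $\lambda/M$, and equal $0$ otherwise. By (4) with zero first-period returns, $V_M\succeq0$. Moreover,
$$\mathbb EV_M=\lambda\,\mathbb EG,\qquad\mathbb E(\eta-V_M)_+\to\eta_++\lambda\,\mathbb EG_- .$$
Since $\mathbb E(\eta-W)_+\le\eta_++\mathbb EW_-$, Lemma 3.2 gives $W\succeq0$ whenever $\mathbb EW_-=\lambda\mathbb EG_-$ and $\mathbb EW_+\ge\lambda\mathbb EG_+$. By closedness,
$$W\succeq0\iff\mathbb EW_+\ge\gamma\,\mathbb EW_- .$$
The right side says that $\mathbb E[DW]\ge0$ for every density with $\max D\le\gamma\min D$. Thus the cash value has the form (10) with $S=\{(a,\gamma a):1/\gamma\le a\le1\}$.

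For $\kappa=1/(\gamma-1)$, the additive relaxation $\succeq^\kappa$ has the same cash value, because $d(W,0)=\mathbb EW_-$. The two relaxations coincide by Theorem 3.3.

Now suppose that (ii) fails. It remains to construct a pair as in Step 1.

*Step 2: moving the violation to the left end.* After scaling, there is a pair $X\succeq Y$ with
$$\int h_{X,Y}(x)e^{-x}\,dx=\mathbb Ee^{-X}-\mathbb Ee^{-Y}>0 .$$
Let $|X|,|Y|\le R$. By dominated convergence, there is $\alpha>\max(R,1)$ with $\int_{-R}^\infty h_{X,Y}(x)(1+x/\alpha)^{-\alpha-1}dx>0$. Replace $X,Y$ by $X+\alpha,Y+\alpha$. Both are now at least $3c$, where $c=(\alpha-R)/3>0$.

The function $k(y)=y^{-\alpha}h_{X,Y}(y)$ vanishes on $(0,3c]$ and satisfies $\int_0^\infty k(y)\,dy/y>0$. As $h_{X,Y}$ is bounded and Lipschitz, $z\mapsto k(e^z)$ is integrable and of bounded variation. Its Riemann sums therefore converge uniformly in the position of the grid. So we can fix $r\in(0,1)$ with
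$$\sum_{i\in\mathbb Z}k(\eta r^{-i})>0\qquad\forall\eta>0 .$$

Let $I$ be independent of $X$ and $Y$, with $P(I=i)=Cr^{i(\alpha-1)}$ for $i\ge0$. Let $\mu'$ and $\nu'$ be the laws of $r^IX$ and $r^IY$, and let $H=h_{\mu',\nu'}$. Then $H$ is bounded and continuous, it vanishes on $(-\infty,0]$, and
$$H(\eta)=C\eta^\alpha\sum_{i\ge0}k(\eta r^{-i})\qquad(\eta>0).$$
For $\eta\le3c$, the missing terms with $i<0$ are zero. Hence $H>0$ on $(0,3c]$.

*Step 3: one catalyst for all scales.* Let $B$ be the law of the bounded variable $\sum_{i\ge0}r^iY_i$, where the $Y_i$ are independent copies of $Y$. Write $\mu\succeq_B\nu$ if $\mu*B\succeq\nu*B$. This relation is transitive and closed, and it contains SSD. We claim that, for every boundedly supported law $\omega$ and every $p\in[0,1]$,
$$p\mu'+(1-p)\omega\ \succeq_B\ p\nu'+(1-p)\omega . \tag{13}$$

Let $\mu_i$ and $\nu_i$ be the laws of $r^iX$ and $r^iY$. Apply (4) as follows. In the first period, portfolio and benchmark both have the law $p\nu_i+(1-p)\omega$. In the second, the benchmark has the law $\nu_i$, while the investor chooses $\mu_i$ on the first branch and $\nu_i$ on the other. Since $\nu_i*\mu_i=\mu_i*\nu_i$, the conclusion is
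$$\big(p\mu_i+(1-p)\omega\big)*\nu_i\ \succeq\ \big(p\nu_i+(1-p)\omega\big)*\nu_i .$$
Convolving with the remaining factors of $B$ gives (13) with $(\mu_i,\nu_i)$ in place of $(\mu',\nu')$. Exchanging the components of $\nu'$ one at a time and passing to the limit proves (13).

*Step 4: cancellation.* Choose $\lambda>0$ with $\lambda\sup|H|\le c/2$. Then choose $\theta\in(0,1/4]$ with $\theta c\le\lambda\min_{[c,3c]}H$. Put
$$\mu=\theta\delta_c+(1-\theta)\delta_{3c},\qquad\nu=\delta_{2c}.$$
The function $h_{\mu,\nu}$ vanishes up to $c$, is at most $\theta c$ on $[c,3c]$, and equals $-(1-2\theta)c$ beyond $3c$. Hence $h_{\mu,\nu}\le\lambda H$ everywhere.

Fix $\varepsilon\in(0,1)$ and let $\pi_s=\varepsilon\nu'+(1-\varepsilon)\big((1-s)\nu+s\mu\big)$. Take an integer $j$ so large that $p=(1-\varepsilon)\lambda/j\le\varepsilon$. For $0\le s\le1-1/j$, the inequality just proved and (13) give
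$$\pi_{s+1/j}\ \succeq_2\ \pi_s+p(\mu'-\nu')\ \succeq_B\ \pi_s .$$
Thus $\pi_1\succeq_B\pi_0$. Letting $\varepsilon\to0$ yields $\mu*B\succeq\nu*B$. The minimum of the first law is smaller by $c$, so Step 1 applies. $\square$

Transitivity cannot be dropped under (4). The rule that requires $\mathbb Ee^{-sX}\le\mathbb Ee^{-sY}$ only for those $s>0$ with $s^2\,\mathrm{Var}\,Y\le1$ is a relaxation satisfying (4), but neither (i) nor (ii).

The theorem nevertheless bears on rules such as (3). Call a relaxation a *panel rule* if
$$\mu\succeq\nu\iff\int u\,d(\mu-\nu)\ge0\quad\forall u\in\mathcal U_\nu ,$$
where the set $\mathcal U_\nu$ of utility functions may depend on the benchmark in any way. The dual representation of CVaR puts (3) in this form. Say that a rule is *stable under pooling* if $\mu\succeq\nu$ implies $p\mu+(1-p)\omega\succeq p\nu+(1-p)\omega$ for all $p\in[0,1]$ and all boundedly supported $\omega$. This means that a record of daily returns remains acceptable when days on which the benchmark was held are added to it.

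**Proposition 4.2.** *A nontrivial panel rule that is stable under pooling is transitive and satisfies (i) or (ii) of Theorem 4.1.*

*Proof.* Let $\mu\succeq\nu\succeq\omega$, and let $\pi=p\nu+(1-p)\omega$ with $0<p<1$. Pooling gives $p\mu+(1-p)\omega\succeq\pi$ and $\nu\succeq\pi$. Hence $\int u\,d\mu\ge\int u\,d\nu\ge\int u\,d\omega$ for all $u\in\mathcal U_\pi$. It follows that $p\nu+(1-p)\mu\succeq\pi$, and $p\to0$ gives $\mu\succeq\omega$.

By transitivity and pooling, finite mixtures of accepted pairs are accepted. With Assumption 1(b) and (c), this gives additivity. In the notation of (4),
$$\sum_ip_i\,\mu_i*\mu_i'\succeq\sum_ip_i\,\mu_i*\nu'\succeq\nu*\nu' .$$
So Theorem 4.1 applies. $\square$

### 4.2. Consequences for portfolio optimization

Consider $N$ equally likely scenarios $\xi_i$ with benchmark returns $y_i$. The function $h_{X,Y}$ is convex between consecutive benchmark values, nondecreasing to their left and nonincreasing to their right. As in [2], only the thresholds $y_j$ are needed. The portfolio problem for (1) is therefore
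$$\begin{aligned}\max_{x\in X_0,\ t\ge0}\quad&\frac1N\sum_{i=1}^Nx^T\xi_i\\ \text{s.t.}\quad&\frac1N\sum_{i=1}^N\big[(y_j+t-x^T\xi_i)_+-(y_j-y_i)_+\big]\le(1-\beta)t,\qquad j=1,\dots,N.\end{aligned}$$
This is the sampled SSD problem with one more variable, and it has the same linear programming reformulation. Constraint (1) also gives a guarantee under rebalancing, with a constant that does not depend on the horizon.

**Corollary 4.3.** *Let $0<\beta<1$, and let all gross returns be positive and bounded. Suppose that the benchmark returns $Y_1,\dots,Y_T$ are independent. Suppose also that the conditional law of each portfolio return $X_k$, given the past, a.s. satisfies (1) against the law of $Y_k$. Then $W_X=\prod_kX_k$ and $W_Y=\prod_kY_k$ satisfy*
$$\mathbb E(\eta-W_X)_+\le\mathbb E(\eta-W_Y)_++\frac{1-\beta}{\beta}\,(\mathbb EW_X-\mathbb EW_Y)\qquad\forall\eta\in\mathbb R .$$

*Proof.* Letting $\eta\to\infty$ in (1) gives $\beta t\le\mathbb EX-\mathbb EY$. Also $d(X,Y)\le d(X,Y+t)\le(1-\beta)t$. Thus (1) implies (12) with $\kappa=(1-\beta)/\beta$.

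Let $u_\eta(x)=\kappa x-(\eta-x)_+$, so that $u_\eta(zx)=z\,u_{\eta/z}(x)$ for $z>0$. Take copies $Y_k'$ of the $Y_k$ that are independent of each other and of the market. Conditioning on the past and on $Y_{k+1}',\dots,Y_T'$ gives
$$\mathbb Eu_\eta(X_1\cdots X_kY_{k+1}'\cdots Y_T')\ge\mathbb Eu_\eta(X_1\cdots X_{k-1}Y_k'\cdots Y_T').$$
Chaining these inequalities over $k$ proves the claim. $\square$

## 5. Conclusions

For bounded returns and independent benchmark periods, the requirement that a relaxed constraint carry over to cumulated returns strongly restricts the transitive relaxations of SSD. Under independent sums, a coherent constraint against cash determines the whole relaxation exactly when it has the mean-CVaR form (10). For CVaR itself the result is (1). Under rebalancing, a nontrivial relaxation that ever accepts a worse minimum, or ever overrules a risk-averse investor with exponential utility, must be one of the rules $\succeq^\kappa$.

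The individual relaxations in alternative (ii) of Theorem 4.1 are not listed here, nor are all the additive extensions of a coherent functional outside the class (10). All results concern the return laws on which the constraint is imposed, so errors in estimating those laws are not covered.
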